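\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\one}{\bm{\mathrm{e}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bom}{\bm{\omega}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Exact Lagrangian Dual for Robust Optimization with Mixed-Integer Decisions and Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subramanyam showed that two-stage robust problems with binary uncertain data have a strong Lagrangian dual with one multiplier, in which uncertainty affects only the objective. Lefebvre and Subramanyam computed an optimal multiplier in polynomial time for bounded problems with integer first-stage decisions. We show that a single continuous first-stage variable can leave a positive gap at every finite multiplier. We then remove this gap by adding one continuous level variable to the Lagrangian. The resulting dual is attained for mixed-integer decisions, mixed-integer uncertainty sets, Lipschitz costs bounded from below, and any number of stages. Neither compactness nor relatively complete recourse is needed. We give an optimal multiplier in closed form and show that its exponent is best possible. In the original two-stage setting, it is computable in polynomial time and the reformulation adds no integer variables. The proofs rest on a Hoffman-type error bound for mixed-integer policies.
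\end{abstract}

\section{Motivation}

Adjustable robust optimization problems have useful structure when the uncertain parameters affect only costs. The feasible recourse decisions are then the same in every scenario, and specialized algorithms exploit this even for integer recourse \cite{AD,KK}. In most applications, however, demands, capacities or failures enter the constraints.

Subramanyam \cite{S} connected the two classes. For two-stage problems with binary parameters, he replaced the uncertain constraints by a penalty with a scalar multiplier and established strong duality. To turn this duality into an equivalent problem, one needs a \emph{finite} multiplier that attains the dual value. This paper studies when such a multiplier exists and how large it must be. Three kinds of models motivate the question.
\begin{enumerate}
\item \emph{Continuous design decisions.} Capacities and inventory levels are usually continuous, as in the network design application of \cite{S}. The polynomial-time multiplier of \cite{LS} requires all first-stage decisions to be integer.
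\item \emph{Mixed-integer uncertainty.} Binary failures often occur together with continuous demands. With integer recourse, the value function is then discontinuous in the parameters, and a worst case need not exist.
\item \emph{Sequential decisions.} Planning models often have more than two stages, and the cost of enforcing feasibility can compound from one stage to the next.
\end{enumerate}
The last two settings are among the directions for future work named in \cite{S}.

\section{Problem Formulation and Contributions}

The two-stage problem of interest is
\begin{equation}\label{eq:two}
\inf_{\bx\in\X}\ \sup_{\bxi\in\Xi}\ \inf_{\by\in\Y}\big\{f(\bx,\by,\bxi):\bm g(\bx,\by,\bxi)\ge\bm 0\big\},
\qquad
\bm g(\bx,\by,\bxi)=\bm T(\bxi)\bx+\bm W(\bxi)\by-\bm h(\bxi).
\end{equation}
Each of the non-empty sets $\X$, $\Y$ and $\Xi\subseteq\R^{n_p}$ is described by finitely many linear inequalities with integer data, together with integrality restrictions on some components. Auxiliary variables are counted as components, and the sets may be unbounded. Every non-empty $\Xi\subseteq\{0,1\}^{n_p}$ has such a description without auxiliary variables.

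The maps $\bm T$, $\bm W$ and $\bm h(\bxi)=\bm h_0+\bm H\bxi$ have $m$ rows and are affine with integer coefficients. The matrices $\bm T$ and $\bm W$ depend only on the binary components of $\bxi$. Rational data can be scaled to this form. The cost $f$ is a real-valued function on $\X\times\Y\times\Xi$. In \cite{S}, the set $\X$ is compact, $\Xi$ is binary, and
\begin{equation}\label{eq:lin}
f(\bx,\by,\bxi)=\bm c(\bxi)^\top\bx+\bm d(\bxi)^\top\by
\end{equation}
with $\bm c$ and $\bm d$ affine.

To cover $K\ge2$ stages, split $\bxi=(\bxi_2,\dots,\bxi_K)$ and $\by=(\by_2,\dots,\by_K)$. A \emph{policy} consists of $\bx\in\X$ and a map $\by(\cdot):\Xi\to\Y$ such that $\by_k(\bxi)$ depends only on $\bxi_2,\dots,\bxi_k$. It is \emph{feasible} if $\bm g(\bx,\by(\bxi),\bxi)\ge\bm0$ for all $\bxi\in\Xi$. We study
\begin{equation}\label{eq:P}\tag{$\mathcal P$}
v^\star=\inf_{\text{feasible policies}}\ \sup_{\bxi\in\Xi}f(\bx,\by(\bxi),\bxi),
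\end{equation}
with $\inf\emptyset=+\infty$. For $K=2$ this equals \eqref{eq:two}, because $\by(\bxi)$ can be chosen separately for each $\bxi$. A first-stage decision is \emph{optimal} in a problem if fixing it does not increase the infimum.

The variables form $M=2K-1$ \emph{blocks}, in the order $\bx,\bxi_2,\by_2,\dots,\bxi_K,\by_K$. Let $q_i$ be the number of continuous components of block $i$, and put
\[
N_i=\prod_{j=i+1}^{M}(q_j+1)\quad(0\le i\le M),\qquad N=N_0 .
\]
Thus $N=(q_1+1)(q_3+1)$ for two-stage problems with binary uncertainty. We write $\one$ for the vector of ones and $r^+=\max\{r,0\}$.

\subsection{Literature review}

Theorem~2 of \cite{S} states that the value of the Lagrangian relaxation tends to $v^\star$ as the multiplier grows. Its proof asserts that one finite multiplier works for all feasible first-stage decisions. Example~\ref{ex:one} shows that this assertion can fail. The identity itself is true and follows from Theorem~\ref{thm:orig}.

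The closest subsequent work is by Lefebvre and Subramanyam \cite{LS}. They refute the closed-form multiplier of \cite[Theorem~4]{S} and recover it under integrality and total unimodularity conditions. Their Theorem~3 computes an optimal multiplier in polynomial time when the first-stage decisions are bounded integers, the recourse matrix is fixed, and the feasible recourse decisions are bounded. The exponent in their bound grows with $n_p$. Lefebvre, Malaguti and Monaci \cite{LMM} give a related reduction to objective uncertainty for two-stage problems with discrete parameters, with or without fixed recourse. The complexity of these problem classes is studied in \cite{PKGH}.

For deterministic mixed-integer programs, exact norm penalties exist \cite{FAS} and can be chosen of polynomial size \cite{GAD}. These results apply to the extensive epigraph form of a robust problem with finitely many scenarios. That form can have exponential size, however, and it is not available for continuous uncertainty. Penalty reformulations are also used in multi-stage stochastic programming \cite{ZS}, and denominator bounds for tree-structured programs appear in \cite{BKO}.

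Our arguments use several classical ideas. Penalizing an epigraph constraint is a standard device. Lemma~\ref{lem:sys} combines block Fourier--Motzkin elimination with the proximity argument of Cook et al.\ \cite{CGST}, which quantifies Hoffman's bound \cite{H}. Tracking coefficient growth through quantifiers goes back to work on real addition \cite{FR,So}, where back-and-forth arguments like Lemma~\ref{lem:ext} are also used \cite{Kl}. Our lower bound adapts the recursive checking of one link of a chain, familiar from quantified Boolean formulas \cite{SM}.

\subsection{Contributions}

We add the term $|f-\eta|$ to the Lagrangian, where $\eta$ is a new scalar first-stage variable. Table~\ref{tab} compares the outcome with earlier results.
\begin{enumerate}
\item The new dual is attained at
\[
\bar\lambda=\alpha^{N-1}\max\{\alpha(u-\ell),\,2\Lambda\}.
\]
Here $\alpha$ bounds row norms, $\ell$ is a lower bound on the cost, $u$ is an upper bound on $v^\star$, and $\Lambda$ is a Lipschitz constant. Any larger multiplier also preserves the optimal solutions (Theorem~\ref{thm:main}). The exponent does not involve the number of scenarios, constraints or integer variables.
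\item The original dual need not be attained. Its gap is $O(1/\lambda)$ with an explicit constant, and this rate is sharp (Examples~\ref{ex:one} and~\ref{ex:two}, Theorem~\ref{thm:orig}).
\item For rational instances satisfying the standing assumptions of \cite{S}, the multiplier is computable in polynomial time (Theorem~\ref{thm:poly}). The reformulation adds no integer variables and its objective is affine in $\bxi$ (Section~\ref{sec:comp}).
\item The exponent $N$ is best possible for every choice of $q_1,\dots,q_M$. For binary uncertainty and continuous recourse, a multiplier of $(\alpha-2)^N(v^\star-\ell)$ can be necessary (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Strong duality results with a scalar multiplier.}\label{tab}
\begin{tabular}{lllcl}
\toprule
Result & First stage & Uncertainty & Stages & Optimal multiplier\\
\midrule
\cite[Theorem 2]{S} & compact mixed-integer & binary & 2 & may not exist\\
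\cite[Theorem 3]{LS} & bounded integer & binary & 2 & polynomial size\\
Theorem~\ref{thm:main} & mixed-integer & mixed-integer & $K$ & explicit, sharp exponent\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:dual} develops the duality theory, Section~\ref{sec:comp} derives the worst-case subproblem, and Section~\ref{sec:conc} concludes.

\section{Lagrangian Dual Formulation}\label{sec:dual}

Fix a penalty function $\pi:\X\times\Y\times\Xi\to[0,+\infty]$. We assume the following.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item\label{A1} We have $\pi=0$ wherever $\bm g\ge\bm0$. There is $\bm\kappa\in\mathbb Z^m_+$ such that $\bm g+\pi\bm\kappa\ge\bm0$ wherever $\pi<+\infty$.
\item\label{A2} There is $\ell\in\R$ such that $f\ge\ell$ wherever $\pi<+\infty$.
\item\label{A3} There is $\Lambda\ge0$ such that $|f(\bom)-f(\bom')|\le\Lambda\|\bom-\bom'\|_\infty$ for all $\bom,\bom'\in\X\times\Y\times\Xi$ with equal integer components.
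\end{enumerate}
Three penalties satisfying \ref{A1} are of particular interest.
\begin{itemize}
\item \emph{Copy penalty.} For constant $\bm T$ and $\bm W$, let
\[
\pi_{\mathrm C}=\inf_{\bz\in\R^{n_p}}\big\{\|\bz-\bxi\|_1:\bm T\bx+\bm W\by\ge\bm h(\bz),\ 0\le z_j\le1\text{ for binary components }j\big\}.
\]
Take $\kappa_i=\max_j|H_{ij}|$. For binary $\bxi$ we have $\|\bz-\bxi\|_1=\one^\top\bz+\one^\top\bxi-2\bz^\top\bxi$, which is the first penalty of \cite{S}.
\item \emph{Indicator penalty.} Suppose the constraints are affine inequalities $\bar{\bm g}(\bx,\by)\ge\bm0$, together with implications of the form $\xi_j=1\Rightarrow\bar g_i=0$ or $\xi_j=0\Rightarrow\bar g_i=0$. The implications are the rows $-\xi_j\bar g_i\ge0$ and $-(1-\xi_j)\bar g_i\ge0$ of \eqref{eq:two}. Let $\pi_{\mathrm I}$ be the sum of the corresponding products $\xi_j\bar g_i$ and $(1-\xi_j)\bar g_i$ if $\bar{\bm g}\ge\bm0$, and $+\infty$ otherwise. This is the second penalty of \cite{S}. Take $\bm\kappa=\one$.
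\item \emph{Violation penalty.} For any instance, let $\pi_{\mathrm V}=\sum_i(-g_i)^+$ and $\bm\kappa=\one$.
\end{itemize}
In each case, the set of decisions with $\pi<+\infty$ does not depend on $\bxi$.

The \emph{weight} of a constraint is the sum of the absolute values of its coefficients on the continuous components of $(\bx,\by,\bxi)$. Fix an integer $\alpha\ge1$ such that
\begin{itemize}
\item every inequality describing $\X$, $\Y$ or $\Xi$ has weight at most $\alpha$, and
\item every $g_i$ has weight at most $\alpha-\kappa_i$, for all values of the binary parameters.
\end{itemize}

\subsection{Main results}

For $\lambda>0$, define the \emph{original} and the \emph{level} Lagrangian problems by
\begin{align}
v(\lambda)&=\inf_{\text{policies}}\ \sup_{\bxi\in\Xi}\ \big[f+\lambda\pi\big],\label{eq:v}\\
\hat v(\lambda)&=\inf_{\text{policies},\ \eta\in\R}\ \sup_{\bxi\in\Xi}\ \big[f+|f-\eta|+\lambda\pi\big],\label{eq:vhat}
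\end{align}
where $f$ and $\pi$ are evaluated at $(\bx,\by(\bxi),\bxi)$. Neither problem has uncertain constraints for the three penalties above. In this notation, \cite[Theorem~2]{S} reads $\sup_\lambda v(\lambda)=v^\star$. We first show that the supremum need not be attained. Both examples use $K=2$ and $\pi_{\mathrm C}$.

\begin{example}[A continuous first-stage decision]\label{ex:one}
Let $\X=[0,1]$, $\Y=\Xi=\{0,1\}$, $f=(1-\xi)x+2y$ and $g=x+y-\xi$. This instance satisfies the assumptions of \cite{S} and has relatively complete recourse. The worst-case cost is $1$ for $x=1$ and $2$ for $x<1$, so $v^\star=1$. However, for every $\lambda>0$,
\[
v(\lambda)=\min_{x\in[0,1]}\max\big\{x,\ \min\{2,\lambda(1-x)\}\big\}=\frac{\lambda}{1+\lambda}<1 .
\]
The unique minimizer $x=\lambda/(1+\lambda)$ has true cost $2v^\star$. With $\Y=\{0\}$, the values $v^\star$ and $v(\lambda)$ are unchanged and this minimizer is infeasible. In particular, integrality of the first stage cannot be dropped from \cite[Theorem~3]{LS}.
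\end{example}

\begin{example}[A continuous parameter]\label{ex:two}
Let $\X=\{0\}$, $\Y=\{0,1\}$, $\Xi=[0,1]$, $f=(1-\xi)y$ and $g=y-\xi$. Then $v^\star=1$, whereas $v(\lambda)=\max_{\xi}\min\{1-\xi,\lambda\xi\}=\lambda/(1+\lambda)$.
\end{example}

In both examples, a scenario with low cost absorbs a small penalty without raising the worst case. The level term prevents this, as the second part of the next lemma shows. For a policy, write
\[
F=\sup_{\bxi\in\Xi}f(\bx,\by(\bxi),\bxi),\qquad t=\sup_{\bxi\in\Xi}\pi(\bx,\by(\bxi),\bxi).
\]

\begin{lemma}[Properties of the level Lagrangian]\label{lem:level}
Let $\lambda>0$.
\begin{enumerate}
\item We have $v(\lambda)\le\hat v(\lambda)\le v^\star$. The same inequalities hold with $\bx$ fixed in all three problems.
\item If a policy and a level $\eta$ have finite objective value $V$ in \eqref{eq:vhat}, then $V\ge\ell+\lambda t$ and $V\ge F+\lambda t/2$.
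\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $v(\lambda)\le\hat v(\lambda)$. Note that $f+|f-\eta|=\max\{\eta,2f-\eta\}$. A feasible policy with finite $F$ therefore has value $F$ in \eqref{eq:vhat} when $\eta=F$. This proves the first part.

If $V$ is finite, then $\pi$ is finite along the policy, and \ref{A2} gives $V\ge\ell+\lambda t$. We also have $V\ge\eta+\lambda t$ and $V\ge2F-\eta$. Averaging these gives the last inequality.
\end{proof}

It remains to show that a policy with small $t$ can be made feasible at a cost proportional to $t$. We start with a single block of variables.

\begin{lemma}[Parametric linear systems]\label{lem:sys}
Let $[\bm G\ \bm B]$ be an integer matrix whose rows have $\ell_1$-norm at most $A$, where $A\ge1$ and $\bm B$ has $q$ columns. Let $\Sigma(\bp)$ be the system $\bm G\bp+\bm B\bw\le\bm b$ in the unknown $\bw\in\R^q$, with a fixed subset of the rows required to hold strictly.
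\begin{enumerate}
\item There is a finite set of integer vectors $\bmu\ge\bm0$ with $\|\bm G^\top\bmu\|_1\le A^{q+1}$ and the following property. The system $\Sigma(\bp)$ is solvable if and only if each of them satisfies $\bmu^\top\bm G\bp\le\bmu^\top\bm b$, with strict inequality when $\bmu$ is positive on some strict row.
\item If $\bw$ solves $\Sigma(\bp)$ and $\Sigma(\bp')$ is solvable, then $\Sigma(\bp')$ has a solution $\bw'$ with $\|\bw'-\bw\|_\infty\le A^q\|\bp'-\bp\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $q=0$ is immediate, so let $q\ge1$. For any $k$ rows of $[\bm G\ \bm B]$,
\begin{equation}\label{eq:minors}
\text{the absolute values of all $k\times k$ minors on these rows sum to at most $A^k$.}
\end{equation}
Indeed, the terms in the Leibniz expansions of these minors are, up to sign, distinct terms in the expanded product of the $k$ row norms.

By Motzkin's transposition theorem \cite[Section~7.8]{Sch}, $\Sigma(\bp)$ is solvable if and only if the condition in the first part holds for every $\bmu$ in the pointed cone $\{\bmu\ge\bm0:\bm B^\top\bmu=\bm0\}$. It suffices to test one generator of each extreme ray. The support $I$ of such a ray indexes a minimal linearly dependent set of rows of $\bm B$. Hence $|I|=k+1$, where $k\le q$ is the rank of these rows. Choose a set $J$ of $k$ columns such that $\bm B_{IJ}$ has rank $k$. The ray is generated by $\mu_i=|\det\bm B_{I\setminus\{i\},J}|$ for $i\in I$, where an empty determinant is $1$. By Laplace expansion, entry $l$ of $\bm G^\top\bmu$ is $\pm\det[\bm B_{IJ}\ \bm G_{Il}]$. Now \eqref{eq:minors} proves the first part.

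For the second part, let $\bm\delta=\bp'-\bp$ and let $\bw+\bar{\bm s}$ solve $\Sigma(\bp')$. Choose signs $\epsilon_i,\epsilon'_j\in\{-1,1\}$ such that $\bar{\bm s}$ belongs to the pointed polyhedron
\[
D=\{\bm s:\epsilon_i(\bm G\bm\delta+\bm B\bm s)_i\ge0\text{ for all }i,\ \ \epsilon'_js_j\ge0\text{ for all }j\}.
\]
Write $\bar{\bm s}$ as a convex combination $\bm s$ of vertices of $D$ plus a recession direction. Then
\[
0\le\epsilon_i(\bm G\bm\delta+\bm B\bm s)_i\le\epsilon_i(\bm G\bm\delta+\bm B\bar{\bm s})_i\quad\text{for all }i.
\]
So the value of each row at $(\bp',\bw+\bm s)$ lies between its values at $(\bp,\bw)$ and $(\bp',\bw+\bar{\bm s})$. Thus $\bw'=\bw+\bm s$ solves $\Sigma(\bp')$, including the strict rows.

Each vertex $\tilde{\bm s}$ of $D$ vanishes outside some set $J$ and satisfies a nonsingular square system $\bm B_{IJ}\tilde{\bm s}_J=-\bm G_I\bm\delta$. Since $|\det\bm B_{IJ}|\ge1$, Cramer's rule and \eqref{eq:minors} give, for $j\in J$,
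\[
|\tilde s_j|\le\sum_l|\delta_l|\,\big|\det[\bm B_{I,J\setminus\{j\}}\ \bm G_{Il}]\big|\le A^q\|\bm\delta\|_\infty .
\]
The same bound holds for $\bm s$.
\end{proof}

We next compare points through the inequalities they satisfy. An \emph{$A$-inequality} in $\bm r$ is an inequality $\bm a^\top\bm r\ge b$ with integer $\bm a$ and $b$ and with $\|\bm a\|_1\le A$. Some coordinates are \emph{marked}; they will represent uncertain parameters. We write $\bp\preceq_A\bp'$ if
\begin{enumerate}[label=(\roman*)]
\item every $A$-inequality that holds at $\bp$ holds at $\bp'$, and
\item every $A$-inequality supported on marked coordinates that holds at $\bp'$ holds at $\bp$.
\end{enumerate}

\begin{lemma}[Extension by one block]\label{lem:ext}
Let $A\ge1$ and $\bp\preceq_{A^{q+1}}\bp'$, and append $q$ new coordinates. Consider the conditions
\begin{equation}\label{eq:ext}
(\bp,\bw)\preceq_A(\bp',\bw'),\qquad\|\bw-\bw'\|_\infty\le A^q\|\bp-\bp'\|_\infty .
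\end{equation}
\begin{enumerate}
\item If the new coordinates are unmarked, then for every $\bw$ some $\bw'$ satisfies \eqref{eq:ext}.
\item If the new coordinates are marked, then for every $\bw'$ some $\bw$ satisfies \eqref{eq:ext}.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bm a$ range over the finitely many integer vectors with $\|\bm a\|_1\le A$. In the systems below, $\bm r$ is the parameter and $\bom$ is the unknown.

For the first part, consider
\[
\bm a^\top(\bm r,\bom)\ge\lfloor\bm a^\top(\bp,\bw)\rfloor\quad\text{for all }\bm a.
\]
At $\bm r=\bp$ it is solved by $\bw$. By Lemma~\ref{lem:sys}(1), its solvability is described by $A^{q+1}$-inequalities in $\bm r$. By (i), it is therefore solvable at $\bm r=\bp'$. Lemma~\ref{lem:sys}(2) provides a solution $\bw'$ within the required distance. Property (i) for the extended points holds by construction. Property (ii) is inherited, since no marked coordinate was added.

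For the second part, consider
\begin{align*}
\bm a^\top(\bm r,\bom)&<\lfloor\bm a^\top(\bp',\bw')\rfloor+1&&\text{for all }\bm a,\\
\bm a^\top(\bm r,\bom)&\ge\lfloor\bm a^\top(\bp',\bw')\rfloor&&\text{for all $\bm a$ supported on marked coordinates.}
\end{align*}
At $\bm r=\bp'$ it is solved by $\bw'$. Each strict solvability condition from Lemma~\ref{lem:sys}(1) is the negation of an $A^{q+1}$-inequality, so it passes from $\bp'$ to $\bp$ by (i). Each non-strict condition combines only rows of the second kind. It is thus an $A^{q+1}$-inequality supported on marked coordinates, and it passes from $\bp'$ to $\bp$ by (ii). Hence the system is solvable at $\bm r=\bp$, and Lemma~\ref{lem:sys}(2) provides a solution $\bw$ within the required distance. The two kinds of rows give (i) and (ii), respectively, for the extended points.
\end{proof}

Applying the lemma block by block yields our error bound. It allows the continuous parameters to move as well as the decisions, which is what permits the integer decisions to be retained.

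\begin{theorem}[Error bound for policies]\label{thm:error}
Assume \ref{A1}, and let $(\bx,\by(\cdot))$ be a policy with $t<\alpha^{-N}$. Then there is a feasible policy $(\bx',\by'(\cdot))$ with the following property. For every $\bxi'\in\Xi$ there is $\bxi\in\Xi$ such that $(\bx,\by(\bxi),\bxi)$ and $(\bx',\by'(\bxi'),\bxi')$ have equal integer components and
\[
\big\|(\bx,\by(\bxi),\bxi)-(\bx',\by'(\bxi'),\bxi')\big\|_\infty\le\alpha^{N-1}t .
\]
Moreover, for each $\bx\in\X$ there is $t_{\bx}>0$, independent of $\by(\cdot)$, such that one can take $\bx'=\bx$ if in addition $t<t_{\bx}$.
\end{theorem}
\begin{proof}
Regard $\by_k(\cdot)$ as a function of $(\bxi_2,\dots,\bxi_k)$, and set it to zero on histories that do not extend to a point of $\Xi$. Put $A_i=\alpha^{N_i}$, so that $A_0=\alpha^N$, $A_{i-1}=A_i^{q_i+1}$ and $A_M=\alpha$.

Given $\bxi'\in\Xi$, we build a primed and an unprimed sequence of blocks with equal integer components. Let $\bp_i$ consist of $t$ followed by the continuous components of the first $i$ unprimed blocks. Let $\bp'_i$ consist of $0$ followed by those of the first $i$ primed blocks. Mark the coordinates that belong to parameter blocks. We maintain
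\begin{equation}\label{eq:inv}
\bp_i\preceq_{A_i}\bp'_i,\qquad\|\bp_i-\bp'_i\|_\infty\le tA_0/A_i .
\end{equation}
This holds for $i=0$: if $at\ge b$ with integers $a,b$ and $|a|\le A_0$, then $b<1$, and so $0\ge b$.

Suppose \eqref{eq:inv} holds for $i-1$. If block $i$ is a decision block, the given policy determines its unprimed value from the unprimed history. Copy its integer components, and obtain the primed continuous components from Lemma~\ref{lem:ext}(1). If block $i$ is a parameter block, its primed value is given by $\bxi'$. Copy its integer components, and obtain the unprimed continuous components from Lemma~\ref{lem:ext}(2). In both cases \eqref{eq:inv} follows, because $A_i^{q_i}A_0/A_{i-1}=A_0/A_i$.

Fix each of these choices as a function of the primed parameters observed so far. Then $\bx'$ is constant and $\by'_k$ depends only on $\bxi'_2,\dots,\bxi'_k$.

At the end we have $\bp_M\preceq_\alpha\bp'_M$. Substitute the common integer components into all constraints. The inequalities describing $\Xi$ become $\alpha$-inequalities on marked coordinates. They hold for $\bxi'$, so (ii) gives $\bxi\in\Xi$. The unprimed decisions are therefore $(\bx,\by(\bxi))\in\X\times\Y$, and by \ref{A1} they satisfy $\bm g+t\bm\kappa\ge\bm0$. These conditions are $\alpha$-inequalities that hold at $\bp_M$. By (i) they hold at $\bp'_M$, whose first coordinate is $0$. Thus the primed policy is feasible, and \eqref{eq:inv} gives the distance bound.

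For the last statement, let $\bx_{\mathrm c}$ be the continuous part of $\bx$. For any reals $r$ and $a$, we have $\lfloor r+at\rfloor\le\lfloor r\rfloor$ for all sufficiently small $t\ge0$. Only finitely many integer vectors have $\ell_1$-norm at most $A_1$. Hence there is $t_{\bx}>0$ such that $(t,\bx_{\mathrm c})\preceq_{A_1}(0,\bx_{\mathrm c})$ for $0\le t<t_{\bx}$. We may then start the construction at $i=1$ with $\bx'=\bx$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Strong duality with an explicit optimal multiplier]\label{thm:main}
Assume \ref{A1}--\ref{A3}, let $u>\ell$, and set
\begin{equation}\label{eq:bar}
\bar\lambda=\alpha^{N-1}\max\{\alpha(u-\ell),\,2\Lambda\}.
\end{equation}
\begin{enumerate}
\item For every $\lambda\ge\bar\lambda$, we have $\min\{u,v^\star\}\le\hat v(\lambda)\le v^\star$. In particular, $\hat v(\lambda)=v^\star$ if $v^\star\le u$.
\item If $v^\star\le u$ and $\lambda>\bar\lambda$, then \ref{eq:P} and \eqref{eq:vhat} have the same optimal policies and the same optimal first-stage decisions $\bx$.
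\end{enumerate}
\end{theorem}
\begin{proof}
Consider a policy and a level with value $V<u$ in \eqref{eq:vhat}. Lemma~\ref{lem:level} gives $t<(u-\ell)/\lambda\le\alpha^{-N}$. By \ref{A3}, the feasible policy from Theorem~\ref{thm:error} has worst-case cost at most $F+\Lambda\alpha^{N-1}t$. Using Lemma~\ref{lem:level} again, we obtain
\begin{equation}\label{eq:key}
v^\star\le F+\Lambda\alpha^{N-1}t\le V-\big(\lambda/2-\Lambda\alpha^{N-1}\big)t\le V .
\end{equation}
So every objective value in \eqref{eq:vhat} is at least $\min\{u,v^\star\}$. Together with Lemma~\ref{lem:level}(1), this proves the first part.

For the second part, increase $u$ slightly so that $v^\star<u$ and still $\lambda>\bar\lambda$. The number $\lambda/2-\Lambda\alpha^{N-1}$ is positive. If $V=v^\star$, then \eqref{eq:key} forces $t=0$ and $F=v^\star$. The policy is then feasible by \ref{A1}, and hence optimal in \ref{eq:P}.

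If $\bx$ is optimal in \eqref{eq:vhat}, take policies with first stage $\bx$, and levels, whose values tend to $v^\star$. By \eqref{eq:key}, their worst-case penalties $t$ tend to zero. Eventually $t<t_{\bx}$, and Theorem~\ref{thm:error} gives feasible policies with first stage $\bx$ and worst-case cost at most $V$. So $\bx$ is optimal in \ref{eq:P}. Both converses follow from Lemma~\ref{lem:level}(1) and its proof.
\end{proof}

The error bound also determines the behavior of the original Lagrangian.

\begin{theorem}[Duality gap of the original Lagrangian]\label{thm:orig}
Assume \ref{A1}--\ref{A3}, and let $\rho=\Lambda\alpha^{N-1}$. For every $\lambda>0$,
\[
\ell+\min\Big\{\frac{\lambda}{\alpha^N},\ \frac{\lambda}{\lambda+\rho}(v^\star-\ell)\Big\}\le v(\lambda)\le v^\star .
\]
In particular, $\sup_\lambda v(\lambda)=v^\star$, also when $v^\star=+\infty$. If $q_1=\dots=q_{M-1}=0$, then the first part of Theorem~\ref{thm:main} holds with $v$ in place of $\hat v$.
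\end{theorem}
\begin{proof}
A policy with finite value $V$ in \eqref{eq:v} satisfies $F\le V$ and $t\le(V-\ell)/\lambda$. If $t\ge\alpha^{-N}$, then $V\ge\ell+\lambda\alpha^{-N}$. Otherwise, Theorem~\ref{thm:error} gives $v^\star\le V+\rho(V-\ell)/\lambda$, which rearranges to the second term of the minimum.

Now suppose that only the last block has continuous components, and let $\lambda\ge\bar\lambda$ and $V<u$. Then $t<\alpha^{-N}$. For each $\bxi\in\Xi$, apply Theorem~\ref{thm:error} with uncertainty set $\{\bxi\}$, for which the same $\alpha$ and $N$ are valid. This changes only $\by_K(\bxi)$, so the results combine to a feasible policy. Its cost in scenario $\bxi$ is at most $f+\rho\pi\le f+\lambda\pi\le V$, with $f$ and $\pi$ evaluated along the given policy. Hence $v^\star\le V$.
\end{proof}

For feasible problems the gap is thus $O(1/\lambda)$, and Examples~\ref{ex:one} and~\ref{ex:two} show that this rate is sharp. The last statement covers the setting of \cite[Theorem~3]{LS}, with exponent $q_3+1$ regardless of $n_p$.

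\begin{remark}
Theorem~\ref{thm:main} fails if $\bm W$ may depend on continuous parameters. Take $\X=\Y=[0,1]$, $\Xi=[0,1]^2$ and $f=-x$, with constraints $y\ge x-\xi_1$ and $\xi_1y\le\xi_2$. The scenario $(x/2,0)$ shows that only $x=0$ is feasible, so $v^\star=0$. The policy $y=(x-\xi_1)^+$ has $\pi_{\mathrm V}\le x^2/4$. Hence $\hat v(\lambda)\le\min_{x\in[0,1]}(-x+\lambda x^2/4)<0$ for every $\lambda$.
\end{remark}

\subsection{Optimal Lagrange multipliers}

Formula \eqref{eq:bar} involves the bounds $\ell$ and $u$. For two-stage linear problems they can be obtained from the data alone. The next theorem covers both formulations of \cite{S} under the standing assumptions of that paper, provided that the data are rational.

\begin{theorem}[Polynomial-time computation]\label{thm:poly}
Let $K=2$ and $\pi\in\{\pi_{\mathrm C},\pi_{\mathrm I},\pi_{\mathrm V}\}$. Let $f$ have the form \eqref{eq:lin}, where $\bm c$ and $\bm d$ are affine functions of the binary parameters with rational coefficients. Suppose that the components of $\bx$ and $\bxi$ that occur in $f$ or $\bm g$ are bounded on $\X$ and $\Xi$, and that
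\[
\inf\{f(\bx,\by,\bxi):\by\in\Y,\ \pi(\bx,\by,\bxi)<+\infty\}>-\infty\quad\text{for all }\bx\in\X,\ \bxi\in\Xi .
\]
Then \ref{A1}--\ref{A3} hold, and one can compute $u$ and $\bar\lambda$ in polynomial time such that $\hat v(\bar\lambda)=v^\star<u$ if \ref{eq:P} is feasible, and $\hat v(\bar\lambda)\ge u$ otherwise.
\end{theorem}
\begin{proof}
Valid values of $\alpha$ and $\Lambda$ are obtained by summing absolute values of input coefficients.

We use a standard decomposition; compare \cite[Chapter~17]{Sch}. Let $\bm B$ be an integer matrix with $n$ columns and with minors bounded in absolute value by $\Delta\ge1$, and let $\bm b$ be real. Every solution of $\bm B\bom\ge\bm b$ can be written as $\bom_0+\bm r$, where
\[
\bm B\bom_0\ge\bm b,\qquad\|\bom_0\|_\infty\le n\Delta(\|\bm b\|_\infty+1),\qquad\bm r\in\mathbb Z^n,\qquad\bm B\bm r\ge\bm0 .
\]
To see this, intersect the polyhedron with an orthant containing $\bom$. Then $\bom$ is a convex combination of vertices, each of norm at most $n\Delta\|\bm b\|_\infty$, plus a non-negative combination of at most $n$ integer rays of norm at most $\Delta$. Rounding down the ray coefficients gives $\bm r$. Note that $\bom_0$ satisfies any integrality restrictions that $\bom$ does.

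Below, $L$ is the input size, and all polynomial bounds are explicit by Hadamard's inequality. Apply the decomposition to the descriptions of $\X$ and $\Xi$. The vector $\bm r$ vanishes on bounded components, so these are at most $2^{\mathrm{poly}(L)}$ in absolute value.

Now fix $\bx$ and $\bxi$. The second-stage system has an integer matrix of polynomial size and a right-hand side of norm at most $2^{\mathrm{poly}(L)}$. If it is feasible, it therefore has a solution of cost at most $2^{\mathrm{poly}(L)}$. Choose $u$ larger than this bound.

Finally, apply the decomposition to the system describing $\{\by\in\Y:\pi<+\infty\}$, with the extra variables $\bz$ in the case of $\pi_{\mathrm C}$. By hypothesis, $\bm r$ cannot have negative cost. Hence \ref{A2} holds with $\ell=-2^{\mathrm{poly}(L)}$.

Since $N=(q_1+1)(q_2+1)(q_3+1)$ is polynomial in $L$, formula \eqref{eq:bar} can be evaluated in polynomial time. Theorem~\ref{thm:main} completes the proof.
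\end{proof}

The product of dimensions in the exponent of \eqref{eq:bar} is unavoidable.

\begin{theorem}[Sharpness of the multiplier]\label{thm:lower}
Let $K\ge2$, let $q_1,\dots,q_M\ge0$ and $a\ge1$ be integers, and let $\gamma>0$. There is an instance with these block dimensions, bounded sets, constant $\bm T$ and $\bm W$, linear cost and penalty $\pi_{\mathrm C}$, for which $v^\star-\ell=\gamma$, $\Lambda=0$, $\alpha=2a+1$, and
\[
v(\lambda)\le\hat v(\lambda)<v^\star\qquad\text{for all }0<\lambda<a^N\gamma .
\]
If $q_i=0$ for all even $i$, then all its parameters are binary, all its recourse decisions are continuous, and $\alpha=a+2$ is valid.
\end{theorem}
\begin{proof}
\emph{Construction.} Block $i$ contains continuous variables $w_{i1},\dots,w_{iq_i}\in[0,1]$. Block $1$ also contains a binary decision $x_0$, and block $2$ contains a binary parameter $\xi_0$. For $i<M$, block $i+1$ contains a binary unit vector $(\theta_{i0},\dots,\theta_{iq_i})$, which encodes a selection $s_i\in\{0,\dots,q_i\}$. If $q_i=0$, this vector is replaced by the constant $1$. There are no further restrictions in $\X$, $\Y$ or $\Xi$.

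Each sequence $(s_1,\dots,s_i)$, where $0\le s_j\le q_j$ and $i\le M$, determines an ordered pair of variables of \emph{depth} $i$. The pair of depth $0$ is $(\xi_0,x_0)$. If $(s_1,\dots,s_{i-1})$ determines $(l,r)$, its \emph{children} are the $q_i+1$ consecutive pairs in the list
\[
l,\ w_{i1},\ \dots,\ w_{iq_i},\ r,
\]
numbered by $s_i=0,\dots,q_i$. For each $(s_1,\dots,s_M)$, with pair $(l,r)$, impose
\begin{equation}\label{eq:chain}
r\le a\,l+\sum_{i<M}(1-\theta_{is_i}).
\end{equation}
A row is redundant unless $s_1,\dots,s_{M-1}$ are the encoded selections. The cost is $f=-\gamma x_0$, so we may take $\ell=-\gamma$ and $\Lambda=0$.

Every row has weight at most $a+1$, and its entry of $\bm\kappa$ is at most $a$. So $\alpha=2a+1$ is valid. If all parameters are binary, these two numbers are at most $1$ and $a$ when $l$ is $\xi_0$, and at most $a+1$ and $1$ otherwise. Then $\alpha=a+2$ is valid.

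\emph{Strategies.} Call a pair $(l,r)$ of depth $i$ \emph{good} if its values satisfy $r\le a^{N_i}l$, and \emph{bad} otherwise. The constraints say that all children of the selected pair of depth $M-1$ are good. Since $N_{i-1}=(q_i+1)N_i$, the following hold for a pair $(l,r)$ of depth $i-1$.
\begin{enumerate}[label=(\alph*)]
\item Whatever the values $w_{ik}$, a good pair has a good child and a bad pair has a bad child. Otherwise, chaining the children's inequalities gives a contradiction.
\item If the pair is good, the values $w_{ik}=r\,a^{-(q_i+1-k)N_i}$ make all its children good.
\item If the pair is bad, then $r>0$ and there is $\tau>a^{N_i}$ with $r>\tau^{q_i+1}l$. The values $w_{ik}=r\,\tau^{-(q_i+1-k)}$ make all its children bad.
\end{enumerate}
The values in (b) and (c) lie in $[0,1]$. The decision maker chooses the odd blocks and an adversary chooses the even ones, so each selection $s_i$ is made by the opponent of the player who chose block $i$.

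If the initial pair is good, the decision maker satisfies all constraints by selecting good children and using (b). This is possible already in block $1$, because (b) uses only $r$. If the initial pair is bad, the adversary selects bad children and uses (c). The selected pair of depth $M-1$ is then bad, and by (a) some constraint is violated.

\emph{Values.} With $x_0=0$, the initial pair is always good. With $x_0=1$, it is bad when $\xi_0=0$. Therefore $v^\star=0$. In \eqref{eq:vhat}, choose $x_0=1$ and $\eta=-\gamma$, and follow the decision maker's strategy with $\xi_0$ replaced by $z_0=\max\{\xi_0,a^{-N}\}$. The pair $(z_0,1)$ is good, so all rows hold with $z_0$ in place of $\xi_0$. Thus $\pi_{\mathrm C}\le a^{-N}$ in every scenario, and $\hat v(\lambda)\le-\gamma+\lambda a^{-N}$.
\end{proof}

For the instances with binary uncertainty, Theorems~\ref{thm:main} and~\ref{thm:lower} place the smallest optimal multiplier between $(\alpha-2)^N\gamma$ and $\alpha^N\gamma$. For fixed dimensions, the ratio of these bounds tends to $1$ as $\alpha\to\infty$.

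\begin{remark}
No multiplier of polynomial size exists in general if $K$ is part of the input. Take $a=2$ and $\gamma=1$, with $q_i=1$ for odd $i$ and $q_i=0$ for even $i$. Call the continuous variables $w_1,\dots,w_K$. Every final pair has the form $(l,w_K)$ or $(w_K,r)$. Here $l$ is $w_k$ exactly when the selection following $w_k$ is $1$ and all later encoded selections are $0$. It is $\xi_0$ exactly when all encoded selections are $0$. The conditions for $r$ are symmetric. So it suffices to keep one row \eqref{eq:chain} for each of the $2K$ pairs, summing only over the selections that determine it. The proof applies unchanged. The instance has size polynomial in $K$, and every optimal multiplier is at least $2^{2^K}$.
\end{remark}

\section{Computation of Worst-Case Parameter Realizations}\label{sec:comp}

We return to the setting of \cite{S}, with $K=2$, binary $\Xi$ and cost \eqref{eq:lin}. Here exactness could also be forced by making the copies $\bz$ binary, but that would turn linear recourse into integer recourse. The level Lagrangian requires no new integer variables.

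\begin{lemma}[Linearization]\label{lem:linear}
For real $a_0,\dots,a_{n_p}$ and binary $\bxi$, the number $(a_0+\sum_ja_j\xi_j)^+$ is the optimal value of
\begin{align*}
\text{minimize}\quad&r_0+\sum_j\big(\xi_jr^1_j+(1-\xi_j)r^0_j\big)\\
\text{subject to}\quad&r_0\ge a_0+\sum_js_j,\qquad r^1_j\ge a_j-s_j,\quad r^0_j\ge-s_j\quad(j=1,\dots,n_p),\\
&r_0\ge0,\quad\bm r^0,\bm r^1\ge\bm0,\quad\bm s\in\R^{n_p}.
\end{align*}
\end{lemma}
\begin{proof}
The objective is non-negative. Substituting the three lower bounds shows that it is at least $a_0+\sum_ja_j\xi_j$. The claimed value is attained at $s_j=a_j\xi_j$ and $\bm r^0=\bm r^1=\bm0$.
\end{proof}

We have $f+|f-\eta|=\eta+2(f-\eta)^+$. Apply the lemma to $f-\eta$, whose coefficients $a_j$ are affine in $(\bx,\eta,\by)$. For $\pi_{\mathrm V}$, apply it also to each $-g_i$. For each of the three penalties, \eqref{eq:vhat} then becomes a two-stage problem of polynomial size with deterministic linear constraints and an objective that is affine in $\bxi$.

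Suppose further that $\Y=\R^{n_2}_+$ and $\pi=\pi_{\mathrm C}$, and write $\bm c(\bxi)=\bm c_0+\bm C\bxi$ and $\bm d(\bxi)=\bm d_0+\bm D\bxi$. For fixed $(\bx,\eta,\bxi)$, the inner problem in \eqref{eq:vhat} is the linear program
\[
\min_{\by\ge\bm0,\ \bm0\le\bz\le\one,\ \sigma\ge0}\big\{\eta+2\sigma+\lambda\one^\top\bxi+\lambda(\one-2\bxi)^\top\bz:\ \sigma\ge f-\eta,\ \ \bm T\bx+\bm W\by\ge\bm h(\bz)\big\}.
\]
Let $\theta$, $\bmu$ and $\bm\beta$ be the multipliers of the two displayed constraints and of $\bz\le\one$. The dual is feasible, as one sees by taking $\theta=0$, $\bmu=\bm0$ and $\bm\beta=\lambda\one$. So strong duality holds. Since $0\le\theta\le2$, the product $\bom=\theta\bxi$ has an exact linearization. The worst-case problem for $(\bx,\eta)$ is therefore the mixed-integer linear program
\begin{align*}
\text{maximize}\quad&(1-\theta)\eta+(\theta\bm c_0+\bm C\bom)^\top\bx+(\bm h_0-\bm T\bx)^\top\bmu+\one^\top(\lambda\bxi-\bm\beta)\\
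\text{subject to}\quad&\bm W^\top\bmu\le\theta\bm d_0+\bm D\bom,\qquad2\lambda\bxi-\bm H^\top\bmu-\bm\beta\le\lambda\one,\\
&\bm0\le\bom\le2\bxi,\qquad\bm0\le\theta\one-\bom\le2(\one-\bxi),\\
&\bxi\in\Xi,\quad0\le\theta\le2,\quad\bmu\ge\bm0,\quad\bm\beta\ge\bm0 .
\end{align*}
Fixing $\theta=1$ gives the worst-case problem of the original Lagrangian. The level term thus adds $n_p+1$ continuous variables to this subproblem and needs no bounds on $\bmu$.

\section{Conclusions}\label{sec:conc}

The Lagrangian dual of \cite{S} can fail to be attained once a first-stage decision or an uncertain parameter is continuous. One level variable restores attainment and extends exact duality to mixed-integer uncertainty, Lipschitz costs and any number of stages. The worst-case exponent of the multiplier is exactly $\prod_i(q_i+1)$, where $q_i$ counts the continuous variables in block $i$.

Two questions remain. First, \eqref{eq:bar} is a worst-case value that will usually be too large for floating-point computation, and we report no numerical experiments. Adaptive choices of the multiplier deserve a computational study. Second, for non-binary parameters the copy and violation penalties are convex and piecewise linear in $\bxi$ but not affine, so efficient methods for the corresponding worst-case problems are still needed.

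\end{document}
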